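# The Optimal Size of a Data Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider data nets for $\ell_2^2$ clustering: sets of candidate codewords that serve every partition of the data into $K$ parts, at distortion within $1+\epsilon$ of the best for that partition. We determine their worst-case size. In fixed dimension $d\ge2$ it is $\Theta(K\epsilon^{-d/2})$, and a deterministic quasilinear-time algorithm achieves it. For large $K$ and $d$ and sufficiently small $\epsilon$ it is $((1+o(1))(K^{2/d}-1)/\epsilon)^{d/2}$, with Gaussian sources extremal. The growth in $d$ stops when $d$ is of order $(\log K)/\epsilon$.

## I Introduction

Much of the work of clustering can be done before the clusters are known. Effros and Schulman [7] showed that one can prepare from the data a short list of points, a *data net*, that contains a near-optimal codebook. The length of the list depends on the number of codewords $K$, the accuracy $\epsilon$, and the dimension $d$, but not on the number $n$ of data points. Their analysis does not use the fact that the clusters are the cells of an optimal quantizer, so the same list supplies good codewords for *every* partition into $K$ parts. This is what makes the object useful when the partition must obey constraints that are not known in advance. It also makes its size a meaningful quantity, since for one known partition $K$ points suffice.

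Here we ask how small a data net can be, and which data require the largest one.

Vector quantization suggests a candidate. Quantize a standard Gaussian source in $\mathbb{R}^d$ with $K$ codewords. By rate-distortion theory, the distortion is about $dK^{-2/d}$ and the codewords have squared norm about $d(1-K^{-2/d})$. Every rotation of the quantizer is equally good, so a net must approximate every vector of about that norm, with squared error $\epsilon dK^{-2/d}$. Comparing volumes suggests that this takes

$$\left(\frac{K^{2/d}-1}{\epsilon}\right)^{d/2}$$

points. An arbitrary source may have atoms, heavy tails, and structure at many scales. We show that this expression is nevertheless the answer for the worst source. It is correct up to a constant factor in $\epsilon$ whenever $\epsilon\le1-K^{-2/d}$, and asymptotically that factor is 1.

We mention only the closest earlier work. In fixed dimension, the net of [7] has size $O((K/\epsilon+K^2)^2\epsilon^{-d-1})$; a longer account appears in [8]. Matoušek [15] gives $O(n\epsilon^{-d}\log(1/\epsilon))$ points that approximate the centroid of every subset to within $\epsilon$ times its root-mean-square radius. Such an error increases the distortion by a factor of only $1+\epsilon^2$, so the exponent $d/2$ is implicit in his work, though with a factor of $n\log(1/\epsilon)$. Har-Peled and Kushal [10] give coresets of size $O(K^3\epsilon^{-d-1})$, which also lead to candidate sets of size independent of $n$ for nearest-neighbor partitions.

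In unbounded dimension, the sampling lemma of Inaba, Katoh, and Imai [11] gives $n^{O(1/\epsilon)}$ candidates. Cohen-Addad, Saulpic, and Schwiegelshohn [3] obtain $K^{\mathrm{poly}(1/\epsilon)}$ candidates from their partition coresets. Arbitrary partitions are also the subject of Ding and Xu [5] and of Bhattacharya, Jaiswal, and Kumar [1], who list whole codebooks rather than codewords. The latter authors place the length of a randomized list between $2^{\tilde\Omega(K/\sqrt\epsilon)}$ and $2^{\tilde O(K/\epsilon)}$. We know of no earlier matching bounds for data nets in any dimension.

Most of the technical effort goes into the upper bound. We show that the clusters of a given radius can be modified slightly so that all are dominated by one measure of mass $O(K)$. A convexity argument and the Brunn–Minkowski inequality then show that their centroids occupy essentially no more volume than those of a Gaussian.

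## II Preliminaries

Let $p$ be a distribution on $\mathbb{R}^d$ with finite second moment, and let $\Delta$ be the expected distortion of an optimal codebook of $K$ codewords. For a finite measure $\nu$, write $\mu(\nu)$ for its centroid and

$$\rho(\nu,z)=\int\|x-z\|^2\,d\nu(x).$$

The *variance* of a probability measure $\nu$ is $\rho(\nu,\mu(\nu))$.

A *$K$-partition* is a decomposition $p=p_1+\cdots+p_K$ into nonnegative measures, so the probability of a point may be divided among parts. Empty parts are ignored. If $p_k$ has mass $w_k$ and centroid $\mu_k$, the *distortion* of the partition is $D=\sum_k\rho(p_k,\mu_k)\ge\Delta$. A finite set $P$ is a *$(K,\epsilon)$-data net* for $p$ if every $K$-partition satisfies $\sum_k\min_{q\in P}\rho(p_k,q)\le(1+\epsilon)D$. Since $\rho(p_k,q)=\rho(p_k,\mu_k)+w_k\|\mu_k-q\|^2$, this is equivalent to

$$\sum_k w_k\,\mathrm{dist}(\mu_k,P)^2\le\epsilon D. \tag{1}$$

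Let $N(K,\epsilon,d)$ be the least $N$ such that every $p$ has a $(K,\epsilon)$-data net of at most $N$ points.

Throughout, $K\ge2$, $0<\epsilon\le1$, and

$$\xi=1-K^{-2/d}.$$

Thus $\xi=\Theta(\min\{1,(\ln K)/d\})$, and $\xi\ge1/d$ when $d\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1** *Let $d\ge2$.*

*(a) If $\epsilon\le\xi$, then $K(c\xi/\epsilon)^{d/2}\le N(K,\epsilon,d)\le K(C\xi/\epsilon)^{d/2}$.*

*(b) If $\epsilon\ge\xi$, then $K^{c/\epsilon}\le N(K,\epsilon,d)\le K^{C/\epsilon}$.*

*On the line, $N(K,\epsilon,1)=\Theta(K/\epsilon)$.*

**Theorem 2** *If $K\to\infty$, $d\to\infty$, and $\epsilon/\xi\to0$, at any relative speeds, then*

$$N(K,\epsilon,d)^{2/d}=(1+o(1))\,\frac{K^{2/d}-1}{\epsilon}.$$

Sections III and IV prove the upper bounds, Section V proves the lower bounds, and Section VI gives algorithms.

We write $B(x,r)$ for a closed ball, $B$ for $B(0,1)$, and $v_d$ for $\mathrm{vol}(B)$. We use the following standard facts.

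- **Covering.** A ball of radius $r$ is covered by $(1+2r/h)^d$ balls of radius $h$. For $d\ge3$, a compact set $T$ is covered by at most $3d^2\,\mathrm{vol}(T+hB)/(v_dh^d)$ such balls. This follows by randomly translating Rogers's covering of space, whose density is at most $d\ln d+d\ln\ln d+5d$ [18, 19].
- **Brunn–Minkowski.** For nonempty compact $T$, $\mathrm{vol}(T+uB)^{1/d}\ge\mathrm{vol}(T)^{1/d}+uv_d^{1/d}$.
- **Sudakov's inequality** [14]. If the points of a finite set $F$ are at mutual distances at least $h$, and $G$ is a standard Gaussian vector, then $E\max_{y\in F}\langle G,y\rangle\ge ch\sqrt{\ln|F|}$.
- **Shannon's converse** [4]. Every $K$-partition of the standard Gaussian has distortion at least $dK^{-2/d}$.

## III Deterministic Design in Fixed Dimension

The design has three steps.

1. Start from a reasonably good codebook $A$.
2. Place clouds of net-points around the points of $A$, at a resolution determined by a weight. These serve the centroids near $A$.
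3. Place grids where the data are heavy. These serve the centroids far from $A$.

The weights in step 2 sum to $O(K)$ over all codewords and all scales. This is why the size is linear in $K$ and has no logarithmic factor.

### Clusters and Their Radii

Fix a finite set $A$, put $\delta(x)=\mathrm{dist}(x,A)$, and fix $J\ge\max\{2,|A|\}$ and $\theta\ge0$ with $\int\delta^2dp\le J\theta$. Let $\tilde p$ be the restriction of $p/\theta$ to the complement of $A$. (If $\theta=0$, then $p$ is supported on $A$ and we set $\tilde p=0$.) Then

$$\int\delta^2\,d\tilde p\le J. \tag{2}$$

For $r>0$, a *cluster of radius $r$* is a probability measure $\nu$ of variance at most $r^2$ such that $\nu\le r^2\tilde p$ on the complement of $A$. We regard $r$ as part of the cluster. A set *serves* the cluster if it contains a point within $\sqrt\epsilon\,r$ of $\mu(\nu)$.

**Lemma 1** *Let $0<\eta\le1$ and $\theta\le\eta\Delta/K$. If a finite set $P$ serves every cluster whose radius is an integer power of $1+\eta$, then $P$ is a $(K,(1+\eta)^3\epsilon)$-data net.*

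**Proof:** Given a $K$-partition, let $r_k^2=(\rho(p_k,\mu_k)+\theta)/w_k$. Then $p_k/w_k$ is a cluster of radius $r$ for every positive $r\ge r_k$. So $\mathrm{dist}(\mu_k,P)^2\le(1+\eta)^2\epsilon r_k^2$, and the left side of (1) is at most $(1+\eta)^2\epsilon(D+K\theta)\le(1+\eta)^3\epsilon D$. □

When bounding $N$ we take $A$ to be an optimal codebook, $\theta=\eta\Delta/K$, and $J=K/\eta$.

### Counting Crowded Codewords

Order $A$ by farthest-first traversal [9]. For $u>0$, let $A_u$ consist of the first point and all points whose insertion distance exceeds $u$. These sets shrink as $u$ grows. The points of $A_u$ are more than $u$ apart, and every point of $A$ is within $u$ of $A_u$. For $a\in A_u$, let $g_u(a)$ be the distance to the nearest other point of $A_u$, or $\infty$ if there is none.

**Lemma 2** *Let $L\ge1$, and let $u$ range over a geometric sequence of ratio $1+\eta$. At most $2J\lceil\log_{1+\eta}(2L)\rceil$ pairs $(a,u)$ have $a\in A_u$ and $g_u(a)\le Lu$.*

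**Proof:** Let $k=\lceil\log_{1+\eta}(2L)\rceil$ and $u'=(1+\eta)^ku\ge2Lu$. A point counted at scale $u$ either lies in $A_u\setminus A_{u'}$, or lies in $A_{u'}$ and has a neighbor in $A_u\setminus A_{u'}$ within distance $Lu$. Two points of $A_{u'}$ cannot share such a neighbor. So at most $2(|A_u|-|A_{u'}|)$ points are counted at scale $u$. The sum over $u$ telescopes to at most $2k|A|$. □

### Centroids Near the Codebook

**Lemma 3** *Let $d\ge2$ and $0<t\le4$. There is a set of at most*

$$J+\frac{CJ}{\epsilon}\left(\frac{7t}{\sqrt\epsilon}\right)^{d-2}$$

*points that serves every cluster whose centroid $\mu$ and radius $r$ satisfy $\delta(\mu)\le tr$. For $d=1$, the bound for $d=2$ holds.*

**Proof:** For each integer power $u$ of 2 and each $a\in A_u$, define an annulus and a weight by

$$R(a,u)=\{x:2u<\|x-a\|<g_u(a)/2\},\qquad \omega(a,u)=\frac{u}{g_u(a)}+u\int_{R(a,u)}\|x-a\|\,d\tilde p(x).$$

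We first bound the total weight. By Lemma 2, at most $2J(i+1)$ pairs have $2^{i-1}u<g_u(a)\le2^iu$. The first terms therefore sum to at most $\sum_{i\ge1}2^{1-i}\cdot2J(i+1)=12J$.

For fixed $u$ the annuli are disjoint. On $R(a,u)$ the nearest point of $A_u$ is $a$, so $\delta(x)\ge\|x-a\|-u>\max\{u,\|x-a\|/2\}$. The second terms therefore sum to at most $\int2\delta\sum_{u<\delta}u\;d\tilde p\le4J$. Hence

$$\sum_{a,u}\omega(a,u)\le16J. \tag{3}$$

Put $\tau=\tau(a,u)=\min\{t/4,\sqrt{26\,\omega(a,u)}\}$. Our set consists of $A$ together with a *cloud* for each pair with $9\tau>\sqrt\epsilon$. The cloud is the set of centers of a covering of $B(a,9u)$ by balls of radius $\sqrt\epsilon\,u/\tau$. For $d\ge2$ its size is at most

$$\left(\frac{27\tau}{\sqrt\epsilon}\right)^d\le\frac{C\,\omega(a,u)}{\epsilon}\left(\frac{7t}{\sqrt\epsilon}\right)^{d-2}.$$

For $d=1$ it is at most $27\tau/\sqrt\epsilon\le(27\tau/\sqrt\epsilon)^2$. Now (3) gives the size bound.

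Consider a cluster $\nu$ with $\delta(\mu)\le tr$. If $\delta(\mu)=0$, then $A$ serves it. Otherwise choose $u$ with $4u\le\delta(\mu)<8u$, and let $a$ be a point of $A_u$ nearest to $\mu$. Then $u\le tr/4\le r$ and

$$4u\le\|\mu-a\|\le\delta(\mu)+u\le\min\{9u,5r\}.$$

In particular $\rho(\nu,a)\le26r^2$. Splitting space into $B(a,2u)$, the annulus, and the rest gives

$$4u\le\int\|x-a\|\,d\nu\le2u+r^2\int_{R(a,u)}\|x-a\|\,d\tilde p+\frac{2\rho(\nu,a)}{g_u(a)}.$$

Thus $u^2\le26r^2\omega(a,u)$, and so $u\le\tau r$. If $9\tau\le\sqrt\epsilon$, then $a$ serves the cluster. Otherwise the cloud has a point within $\sqrt\epsilon\,u/\tau\le\sqrt\epsilon\,r$ of $\mu$. □

As a special case, let $A$ be the whole of an $n$-point data set and let $\theta=0$. Every weighted subset then has $\delta(\mu)\le r$. For fixed $d\ge2$, the lemma gives $O(n\epsilon^{-d/2})$ points that contain a $(1+\epsilon)$-optimal codeword for every weighted subset. This removes the logarithm from the bound implicit in [15].

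### Centroids Far from the Codebook

**Lemma 4** *For fixed $d$, there is a set of $O(J\epsilon^{-d/2})$ points that serves every cluster whose radius $r$ is a power of 2 and whose centroid satisfies $\delta(\mu)>4r$.*

**Proof:** For each $r$, tile space by half-open cubes of side $r$. Call a cube $Q$ *heavy* if $r^2\tilde p(Q\cap\{\delta>2r\})\ge5^{-d}/2$. By (2), $\sum_rr^2\tilde p(\delta>2r)\le J/3$, so there are at most $5^dJ$ heavy cubes over all scales. Cover the $2r$-neighborhood of each at radius $\sqrt\epsilon\,r$.

A cluster as in the statement gives probability at least $3/4$ to $B(\mu,2r)$, and $\delta>2r$ on this ball. The ball meets at most $5^d$ cubes, so one of them is heavy, and $\mu$ lies in its $2r$-neighborhood. □

Lemmas 1, 3, and 4, with $\eta=1$ and $t=4$, give $N(K,\epsilon,d)=O(K\epsilon^{-\max\{1,d/2\}})$ for fixed $d$. This proves the upper bound on the line and the upper bound in Theorem 1(a) for $d=2$.

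## IV Every Source Has a Small Data Net

To obtain the right dependence on $d$, we replace Lemma 4 by a sharper argument. For a finite measure $\sigma$ and $s>0$, define

$$S(\sigma,s)=\{\mu(\nu):\nu\le\sigma\text{ is a probability measure of variance at most }s^2\}.$$

This set is bounded, because each of its points has $\sigma$-mass at least $3/4$ within distance $2s$. Lemma 5 reduces our problem to covering sets of this form. Lemmas 6 and 7 show that they are easy to cover.

### Dominating the Clusters of One Radius

As in [1], we let a codeword stand in for the data close to it. Data at intermediate distances are handled by unbiased importance sampling.

**Lemma 5** *Let $0<\eta\le1$ and $0<b\le\eta/100$. For each power $r$ of $1+\eta$ there is a measure $\sigma_r$, of mass $m_r$, such that:*

*(i) $m_r\le9J/\eta$ and $\sum_rm_r\le CJ/(\eta b^4)$;*

*(ii) if a cluster of radius $r$ has centroid $\mu$ with $\delta(\mu)>10br$, then $\mu\in S(\sigma_r,(1+\eta)r)+4brB$.*

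**Proof:** Fix $r$. Let $a(x)$ be a nearest point of $A_{br}$ to $x$, and put $\ell(x)=\|x-a(x)\|$. Let $U=\{x:\ell(x)>2br\}$. On $U$ we have $\delta\ge\ell-br>\max\{br,\ell/2\}$. For $x\in U$ define

$$\alpha(x)=\min\left\{1,\frac{\ell(x)^2}{\eta r^2}\right\},\qquad T(x)=a(x)+\frac{x-a(x)}{\alpha(x)}.$$

Call $a\in A_{br}$ *active* if

$$g_{br}(a)\le8r/b\qquad\text{or}\qquad r^2\tilde p\big(B(a,4r/b)\cap\{\delta>br\}\big)\ge b^2.$$

Let $\sigma_r$ be the sum of two measures: a unit mass at every active point, and the image under $T$ of $2r^2\alpha\tilde p$ restricted to $U$.

*Part (i).* On $U$ we have $2r^2\alpha\le8\delta^2/\eta$, so (2) gives $m_r\le J+8J/\eta$. Summing a geometric series in (2) gives

$$\sum_rr^2\tilde p(\delta>br)\le\frac{2J}{\eta b^2}. \tag{4}$$

So the image measures have total mass at most $4J/(\eta b^2)$.

By Lemma 2 with $L=8/b^2$, the first condition for activity holds for at most $CJ\eta^{-1}\log(1/b)$ pairs $(a,r)$. At a given scale, the points that fail it have disjoint balls $B(a,4r/b)$. By (4), at most $2J/(\eta b^4)$ further pairs are active.

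*Part (ii).* Let $\nu$ be the cluster, and let $\nu'$ be $\nu$ conditioned on $B(\mu,r/b)$. This ball has probability at least $1-b^2\ge1/2$, so $\nu'\le2\nu$. Also $\rho(\nu',\mu)\le r^2$, and

$$\|\mu(\nu')-\mu\|\le2\int_{\|x-\mu\|>r/b}\|x-\mu\|\,d\nu\le2br.$$

Draw $X$ from $\nu'$. If $X\in U$, set $Y=T(X)$ with probability $\alpha(X)$. In all other cases set $Y=a(X)$. Then $E[Y\mid X]$ equals $X$ on $U$ and is within $2br$ of $X$ elsewhere. The conditional variance of $Y$ is $\ell^2(1/\alpha-1)\le\eta r^2$ on $U$ and zero elsewhere. Hence

$$\|EY-\mu\|\le4br,\qquad\mathrm{Var}(Y)\le(1+2b)^2r^2+\eta r^2\le(1+\eta)^2r^2.$$

It remains to show that the law of $Y$ is at most $\sigma_r$. The outcomes $Y=T(X)$ are dominated by the image measure, since $\nu'\le2r^2\tilde p$ on $U$. The outcome $Y=a(X)$ is possible only when $\ell(X)\le r$. So it suffices to show that $a=a(x)$ is active whenever $x\in B(\mu,r/b)$ and $\ell(x)\le r$.

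Suppose it is not. The support of $\nu'$ lies in $B(a,3r/b)$. Since $g_{br}(a)>8r/b$, the point $a$ is the nearest point of $A_{br}$ throughout this ball. The failure of the second condition gives $\nu'(U)\le2b^2$. Therefore

$$E\|X-a\|\le2br+2b^2(3r/b)=8br.$$

It follows that $\delta(\mu)\le10br$, a contradiction. □

### The Volume of the Set of Centroids

The next lemma is where the Gaussian expression appears. Its first step integrates an upper envelope of kernels, much as in the Shtarkov integral and the Wills functional; see [17].

**Lemma 6** *Let $d\ge3$ and $m>1$, and let $\sigma$ have mass $m_0\le m$. For all $s,h>0$,*

$$\mathrm{vol}\big(\overline{S(\sigma,s)}+hB\big)\le2d^2m_0v_d\left(h+s\sqrt{1-m^{-2/(d-2)}}\right)^d.$$

**Proof:** By scaling we may take $s=1$. Since $S(\sigma,1)$ is bounded and the right side is continuous in $h$, it suffices to treat a nonempty finite subset $S\subseteq S(\sigma,1)$.

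Let $t>0$ and $y\in\mathbb{R}^d$. Let $\mu$ be a point of $S$ nearest to $y$, and let $\nu\le\sigma$ be a probability measure with centroid $\mu$ and variance at most 1. Then $\rho(\nu,y)\le1+\mathrm{dist}(y,S)^2$, so Jensen's inequality gives

$$\int\big(1+t^2-\|x-y\|^2\big)_+\,d\sigma(x)\ge\big(t^2-\mathrm{dist}(y,S)^2\big)_+.$$

Integrating over $y$ gives

$$\frac{2m_0v_d(1+t^2)^{d/2+1}}{d+2}\ge\int_0^t2\tau\,\mathrm{vol}(S+\tau B)\,d\tau\ge\frac{2t^2}{d+2}\,\mathrm{vol}(S+tB).$$

The last step uses Kneser's inequality $\mathrm{vol}(S+\tau B)\ge(\tau/t)^d\mathrm{vol}(S+tB)$ [13], which follows by contracting each Voronoi cell toward its site. Thus

$$\mathrm{vol}(S+tB)\le m_0v_d(1+t^{-2})(1+t^2)^{d/2}. \tag{5}$$

We apply (5) at a radius larger than $h$ and then return to $h$ by Brunn–Minkowski. Put

$$\kappa=\max\{m^{-1/(d-2)},1/d\},\qquad u=\frac{\kappa}{\sqrt{1-\kappa^2}},\qquad t=h+u,\qquad M=\frac{m_0}{\kappa^2}.$$

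Then $1+t^{-2}\le\kappa^{-2}$ and $\sqrt{1+t^2}\le h+(1-\kappa^2)^{-1/2}$. Consequently

$$\left(\frac{\mathrm{vol}(S+hB)}{v_d}\right)^{1/d}\le\left(\frac{\mathrm{vol}(S+tB)}{v_d}\right)^{1/d}-u\le M^{1/d}\left(h+\frac{1-\kappa M^{-1/d}}{\sqrt{1-\kappa^2}}\right).$$

**Case 1. $\kappa=m^{-1/(d-2)}$.** Here $M\le\kappa^{-d}$, so the last factor is at most $h+\sqrt{1-\kappa^2}$.

**Case 2. $\kappa=1/d$.** The last factor is at most $(h+\sqrt{1-\kappa^2})/(1-d^{-2})$, and $(1-d^{-2})^{-d}\le2$.

In both cases $M\le d^2m_0$ and $1-\kappa^2\le1-m^{-2/(d-2)}$, which proves the lemma. □

**Proof of the upper bounds in Theorems 1(a) and 2:** Let $d\ge3$, $0<\eta\le1$, $J=K/\eta$, and $b=\eta/(100d)$. Put

$$m=\frac{9K}{\eta^2},\qquad\Lambda=\frac{d}{d-2}\cdot\frac{\ln m}{\ln K}\ge1.$$

By concavity, $1-m^{-2/(d-2)}\le\Lambda\xi$. Since $\xi\ge1/d$, we also have $70b\le\eta\sqrt\xi$.

Lemma 3 with $t=10b$ serves the clusters with $\delta(\mu)\le10br$, using at most $J+CdJ(\xi/\epsilon)^{d/2}$ points. By Lemma 5, the other clusters of radius $r$ are served by a covering of $S(\sigma_r,(1+\eta)r)+4brB$ at radius $\sqrt\epsilon\,r$. By Lemma 6 and Rogers's bound, such a covering needs at most

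$$6d^4m_r\left(1+(1+2\eta)\sqrt{\Lambda\xi/\epsilon}\right)^d$$

points. Sum over $r$, replace $\epsilon$ by $\epsilon/(1+\eta)^3$, and apply Lemma 1. We obtain

$$N(K,\epsilon,d)\le C\left(\frac d\eta\right)^8K\left(1+(1+2\eta)^3\sqrt{\frac{\Lambda\xi}{\epsilon}}\right)^d. \tag{6}$$

For $\eta=1$ we have $\Lambda\le13$, which gives Theorem 1(a). Under the hypotheses of Theorem 2, $\Lambda\to1$ for each fixed $\eta$, so

$$N^{2/d}\le(1+o(1))(1+2\eta)^6K^{2/d}\xi/\epsilon.$$

Since $K^{2/d}\xi=K^{2/d}-1$ and $\eta$ is arbitrary, the upper bound of Theorem 2 follows. □

### Very High Dimension

When $\xi$ is much smaller than $\epsilon$, volume is too crude a measure. A Gaussian kernel gives a bound that does not involve $d$.

**Lemma 7** *Let $m>1$, and let $\sigma$ have mass $m_0\le m$. Then $S(\sigma,s)$ is covered by at most $2m_0\,m^{Cs^2/h^2}$ balls of radius $h$.*

**Proof:** Take $s=1$. Choose a maximal subset of $S(\sigma,1)$ whose points are more than 4 apart. The balls of radius 2 about them are disjoint and each has $\sigma$-mass at least $3/4$, so there are at most $2m_0$ of them.

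Take one of these points as the origin, and let $F$ be a subset of $S(\sigma,1)\cap B(0,4)$ with mutual distances at least $h$. Each $\mu\in F$ is the centroid of some $\nu\le\sigma$ with $\rho(\nu,0)\le17$. For $\lambda>0$ and a standard Gaussian vector $G$, Jensen's inequality gives

$$\exp\Big(\lambda\max_{\mu\in F}\langle G,\mu\rangle-17\lambda^2/2\Big)\le\int\exp\big(\lambda\langle G,x\rangle-\lambda^2\|x\|^2/2\big)\,d\sigma(x).$$

The right side has expectation $m_0\le m$. Applying Jensen's inequality again and optimizing $\lambda$ gives $E\max_{\mu\in F}\langle G,\mu\rangle\le\sqrt{34\ln m}$. By Sudakov's inequality, $|F|\le m^{C/h^2}$. A maximal $F$ covers $S(\sigma,1)\cap B(0,4)$ at radius $h$. □

**Proof of the upper bound in Theorem 1(b):** Take $\eta=1$ and $b=\sqrt\epsilon/100$. The set $A$ serves the clusters with $\delta(\mu)\le10br$. For the others, Lemma 5 shows that it suffices to cover each $S(\sigma_r,2r)$ at radius $\sqrt\epsilon\,r/2$. By Lemma 7 the total is at most $K+CK\epsilon^{-2}(9K)^{C/\epsilon}=K^{O(1/\epsilon)}$. Now apply Lemma 1. This bound holds for every $d$. □

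## V The Gaussian Source Needs a Large Data Net

Consider a $K$-partition of the standard Gaussian. Its distortion is $d-\sum_kw_k\|\mu_k\|^2$, so Shannon's converse says that

$$\sum_kw_k\|\mu_k\|^2\le d\xi. \tag{7}$$

We need the usual random-coding counterpart, in a form that is uniform in the rate.

**Lemma 8** *For $d\ge2$, the standard Gaussian has a $K$-partition with $\sum_kw_k\|\mu_k\|=\gamma\sqrt{d\xi}$, where $c\le\gamma\le1$ and $\gamma\to1$ as $K,d\to\infty$.*

**Proof:** Choose $\lfloor K/2\rfloor\ge K/3$ independent uniform unit vectors $u_j$. Assign $x$ to the vector among the $\pm u_j$ that has the largest inner product with it. If $X$ denotes the source, then

$$\sum_kw_k\|\mu_k\|\ge E_X\max_j|\langle X,u_j\rangle|.$$

Fix $0<\lambda\le1$ and $0<\varphi\le\pi/4$, and let $t^2=1-K^{-2\lambda/d}\ge\lambda\xi$. The projection of a uniform unit vector onto a fixed plane has length at least $t$ with probability $(1-t^2)^{(d-2)/2}\ge K^{-\lambda}$. Its direction is uniform and independent of its length. So, given $X$, each $j$ independently satisfies $|\langle X,u_j\rangle|\ge\|X\|\,t\cos\varphi$ with probability at least $(2\varphi/\pi)K^{-\lambda}$.

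The Gaussian Poincaré inequality gives $\mathrm{Var}\|X\|\le1$, and hence $E\|X\|\ge\sqrt{d-1}$. Some choice of the $u_j$ therefore achieves

$$\gamma\ge\sqrt{\lambda(1-1/d)}\,\cos\varphi\left(1-\exp\Big(-\frac{2\varphi K^{1-\lambda}}{3\pi}\Big)\right).$$

Taking $\lambda=1$ and $\varphi=\pi/4$ gives $\gamma\ge c$. For large $K$, taking $1-\lambda=\varphi=(\ln K)^{-1/2}$ gives $\gamma\to1$. Finally, $\gamma\le1$ by (7). □

Rotations spread the centroids only over spheres, which would lose a factor of $\sqrt\epsilon$. We therefore also move the centroids radially. When $K$ is very large, we use several copies of the source.

**Lemma 9** *Let $d\ge2$ and $2\le K_0\le K$, and put $\xi_0=1-K_0^{-2/d}$. Suppose that in some $K_0$-partition of the standard Gaussian, the parts with $\|\mu_k\|\ge\ell>0$ have total mass at least $\beta>0$. Put $D_0=d-4^{-1/d}\sum_kw_k\|\mu_k\|^2$. Then*

$$N(K,\epsilon,d)\ge\frac{\beta K}{4d}\left(\frac{\beta(1-1/d)(1-\xi_0)\,\ell^2}{\epsilon D_0}\right)^{d/2}.$$

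**Proof:** Let $p_0$ be the standard Gaussian, with parts $p_k$. Choose a uniform rotation $O$ and, independently, $\tau$ such that $\tau^d$ is uniform on $[1/2,1]$. Rotate the measures $\tau p_k+(1-\tau)w_kp_0$ by $O$. They form a $K_0$-partition of $p_0$ with masses $w_k$, centroids $\tau O\mu_k$, and distortion at most $D_0$.

Let $L=\lfloor K/K_0\rfloor$. Let $p$ be the equal mixture of $L$ translates of $p_0$, with centers $z_i$ more than $2\max_k\|\mu_k\|$ apart. Partition each translate as above. Choose $(i,k)$ with probability $w_k/L$, and set $Z=z_i+\tau O\mu_k$. If $P$ is a $(K,\epsilon)$-data net for $p$, then (1) gives $E\,\mathrm{dist}(Z,P)^2\le\epsilon D_0$.

Given $(i,k)$ with $\|\mu_k\|\ge\ell$, the point $Z$ is uniform on a shell about $z_i$ of volume at least $v_d\ell^d/2$. Shells about different centers are disjoint. So the law of $Z$, restricted to the event $\|\mu_k\|\ge\ell$, has density at most $2/(Lv_d\ell^d)$. Splitting this event according to whether $\mathrm{dist}(Z,P)>h$ gives

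$$\beta\le\frac{\epsilon D_0}{h^2}+\frac{2|P|}{L}\left(\frac h\ell\right)^d.$$

With $h^2=\epsilon D_0/(\beta(1-1/d))$, this yields $|P|\ge(\beta L/2d)(\ell/h)^d$. Finally, $L\ge K/(2K_0)=(K/2)(1-\xi_0)^{d/2}$. □

**Proof of the lower bounds in Theorems 1 and 2:** In the first two cases we apply Lemma 9 to the $K_0$-partition given by Lemma 8.

**Case 1. Theorem 1(a).** Take $K_0=\min\{K,2^d\}$, so that $1-\xi_0\ge1/4$ and $\xi_0\ge3\xi/4$. By (7) and the Paley–Zygmund inequality, we may take $\ell=\gamma\sqrt{d\xi_0}/2$ and $\beta=\gamma^2/4$. Since $D_0\le d$, there is an absolute constant $0<c_0\le1$ such that

$$N(K,\epsilon,d)\ge K(c_0\xi/\epsilon)^{d/2}\qquad\text{for all }\epsilon\text{ and all }d\ge2. \tag{8}$$

**Case 2. Theorem 2.** Fix an integer $R\ge1$ and take $K_0=\min\{K,2^{Rd}\}$. Then $K_0\to\infty$, $1-\xi_0\ge4^{-R}$, and $\xi_0\ge(1-4^{-R})\xi$.

Under the weights $w_k$, the quantity $\|\mu_k\|/\sqrt{d\xi_0}$ has mean $\gamma\to1$ and second moment at most 1. By Chebyshev's inequality, we may take $\ell^2=(1-o(1))d\xi_0$ and $\beta=1-o(1)$. Also

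$$D_0\le d(1-4^{-1/d}\gamma^2\xi_0)=(1+o(1))\,d(1-\xi_0).$$

Lemma 9 gives $(N/K)^{2/d}\ge(1-o(1))(1-4^{-R})\xi/\epsilon$, and $R$ is arbitrary. When the rate $(\log K)/d$ stays bounded, we may take $K_0=K$, and the source is a single Gaussian.

**Case 3. Theorem 1(b).** A distribution with $K$ atoms shows that $N\ge K$. Put $c_1=c_0e^{-2}$. If $\epsilon>c_1/3$, the bound $N\ge K$ suffices. Otherwise let $j=\lfloor c_1(\ln K)/\epsilon\rfloor\ge2$.

We use the inequality $1-e^{-y}\ge\min\{1,y\}/2$ twice. Since $\xi\le\epsilon<1/2$, it gives $d\ge(\ln K)/\epsilon\ge j$. It also gives $1-K^{-2/j}\ge\epsilon/c_1$. Now $N$ is nondecreasing in the dimension, because a net can be projected onto a subspace containing the data. So (8) in dimension $j$ gives $N(K,\epsilon,d)\ge Ke^j\ge K^{c_1/(2\epsilon)}$.

**Case 4. The line.** Since $N\ge K$, we may assume $\epsilon\le1/18$. Let $M=\lfloor1/(18\epsilon)\rfloor$. Place mass $4^{-i}$ at $2^i$ for $1\le i\le M$, and place the remaining mass at 0. The open intervals of radius $2^i/3$ about the points $2^i$ are disjoint. Let $p$ be the equal mixture of $L=\lfloor K/2\rfloor$ distant translates of this distribution.

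If $|P|<LM/2$, then more than half of the translates have an interval that misses $P$. In each of these, make the atom in that interval one part and the rest of the translate another. Leave the other translates whole. This $K$-partition has $D\le M$, while the left side of (1) exceeds $\frac12\cdot\frac19\ge\epsilon M$. Hence $N\ge LM/2\ge cK/\epsilon$. □

These bounds do not depend on dividing the probability of a point. The partitions in Case 4 are ordinary ones. For a nonatomic $p$, every $K$-partition has the same masses and centroids, and hence the same distortion, as an ordinary partition [6].

The bounds also hold for finite training sets. Let $p'$ be an empirical distribution within quadratic transportation distance $\zeta$ of $p$. Transporting a partition changes the square root of its cost, for any fixed codewords, by at most $\zeta$. If $\Delta>0$, a $(K,\epsilon)$-data net for $p'$ is therefore a $(K,\epsilon+o(1))$-data net for $p$ as $\zeta\to0$.

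## VI Complexity

Let $p$ be the empirical distribution of $n\ge K$ points. We start from a codebook $A$ of distortion $\Delta_A\le C_0\Delta$, for an absolute constant $C_0$. One can be found deterministically in polynomial time [12], or in time $O(n\log n)$ for fixed $K$ and $d$ [7]. We take $\eta=1$, $\theta=\Delta_A/(C_0K)$, and $J=C_0K$, and we run the design with $\epsilon/8$ in place of $\epsilon$.

**Theorem 3** *Given $A$, a $(K,\epsilon)$-data net can be computed deterministically as follows.*

*(a) For fixed $d$, a net of size $N_0=O(K\epsilon^{-\max\{1,d/2\}})$ takes $O(\mathrm{poly}(K)\,n\log(n/\epsilon)+N_0)$ arithmetic operations, counting floors and integer logarithms as single operations.*

*(b) For all $d\ge3$ and $\epsilon\le\xi$, and rational input, a net of size at most $N_1=K(C\xi/\epsilon)^{d/2}$ takes time polynomial in $N_1$ and the input length.*

**Proof:** To cover a set $T$ at radius $h$, we use the centers of the closed cubes that meet $T$, in a grid whose cubes have diameter between $h/2$ and $h$. Since $v_dd^{d/2}\le C^d$, there are at most $C^d\,\mathrm{vol}(T+hB)/(v_dh^d)$ of them. Note also that every data point has $\delta\le\sqrt{nJ\theta}$.

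*Part (a).* A pair $(a,u)$ receives a cloud only if one of the two terms of $\omega(a,u)$ is at least $c\epsilon$. For the first term, $u$ must be within a factor $C/\epsilon$ of a distance between points of $A$. The second term is at most $2u\int\delta\,d\tilde p\le2u\sqrt{J/\theta}$, and it vanishes if $\theta=0$ or $u\ge\sqrt{nJ\theta}$. So only $O(K^2\log(n/\epsilon))$ values of $u$ need attention. For each, all the weights are computed in $O(ndK)$ operations.

Heavy cubes occur only for $\sqrt{5^{-d}\theta/2}\le r\le\sqrt{nJ\theta}$, which leaves $O(\log n)$ scales. Since $r^2\tilde p(\delta>2r)\le J/4$, a heavy cube contains an $\Omega(1/K)$ fraction of the data points with $\delta>2r$. The frequent-elements algorithm of Misra and Gries [16] finds all such cubes in $O(n\log K)$ operations per scale. Writing down the net takes $O(N_0)$ more.

*Part (b).* Take $b=1/(100d)$. The clouds of Lemma 3, with $t=10b$, are found as in part (a). A scale $r$ matters in Lemma 5 only if $m_r\ge1$. This requires either that $r$ be within a factor $Cd$ of a distance between points of $A$, or that $b\sqrt\theta\le r\le\sqrt{nJ\theta}/b$. There are polynomially many such scales, and each $\sigma_r$ is an explicit measure on at most $n+K$ points.

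For $y$ in the support of $\sigma_r$, let $Q_y$ be the set of centroids of probability measures $\nu\le\sigma_r$ with $\rho(\nu,y)\le8r^2$. This is a convex set, described by linear constraints on $\nu$. If $y$ is drawn from $\nu$, then the mean of $\rho(\nu,y)$ is twice the variance of $\nu$. Hence

$$S(\sigma_r,2r)\subseteq\bigcup_yQ_y\subseteq S(\sigma_r,3r).$$

It therefore suffices to list the grid cubes, with $h=\sqrt\epsilon\,r$, that meet some $Q_y+[-4br,4br]^d$. Whether a given cube does so is a linear feasibility problem. The closed cubes meeting a convex set are connected through their facets, so a search from one feasible point lists them using $2d$ tests per cube.

Since $4b\sqrt d\le\sqrt\xi$, Lemma 6 bounds the number of distinct cubes at scale $r$ by $m_r(C\xi/\epsilon)^{d/2}$. Summing with Lemma 5(i) gives the stated size and time. □

An exhaustive search of the net in part (b) examines at most $(C\xi/\epsilon)^{Kd/2}$ codebooks, compared with the $(d/\epsilon)^{O(Kd)}$ term in the running time of [8]. For the unconstrained problem in fixed dimension, the dynamic program of [2] remains faster when $K$ is large.

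**Comment:** Two matters are left open. We prove only the existence of the nets in Theorem 1(b) and of those with the sharp constant in Theorem 2. Also, when $\epsilon$ is comparable to $\xi$ or larger, we do not determine the best constants in Theorem 1. In particular, we do not know whether Gaussian sources give the exact constant in the exponent of $K^{\Theta(1/\epsilon)}$ as $\epsilon\to0$.
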